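# Net Rate Regions of Back-Pressure in Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which routes the back-pressure algorithm can produce once opposite transmissions on each link are cancelled. We consider wired networks with bidirectional links, $k$ commodities and uniform tie-breaking. We determine the closure of the set of net rates that one commodity can have on a given subnetwork as the surrounding network varies. In units of link capacity, this region is a polytope spanned by partial orders. For one or two commodities it is the linear ordering polytope. Each further commodity enlarges it on some subnetwork. A loop of $L$ links can carry a net circulation arbitrarily close to a fraction $1-2/L$ of capacity, and never more. On an $n$-node complete subnetwork, the largest cube centered at the origin inside the region has radius $\Theta(\sqrt{k/n})$ when $k\le n/\log^2 n$. When $k>n$, this radius tends to $1/4$.

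## I. Introduction

The back-pressure policy of Tassiulas and Ephremides [2] attains maximum throughput without computing routes, but its packets may wander for a long time. One remedy is to run the policy on counters and to route the real packets according to the average link rates of this virtual system [1], [3]. Xiong, Li, Eryilmaz and Ekici [1] use the *net* rates, obtained by subtracting the traffic in the two directions of each link. They argue that back-pressure selects optimal flows with a special structure. They prove that the net rates are loop-free under an assumption on mean queue lengths, which they verify for certain tandem networks.

This raises a broader question than the presence or absence of loops: *exactly what structure do the net rates have?* We fix a subnetwork, let the rest of the network be arbitrary, and determine all constraints on the long-run net rates of a commodity there. Our contributions are as follows.

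- We show that the net rates are averages of partial orders of a specific kind, and that every such average is approached in a suitable network started empty. With one commodity, the construction works from every initial state and for all arrivals of bounded variance, provided the flow control parameters are large.

- We show that the number of commodities plays the role of order dimension. A second commodity adds nothing to the region, while each later one enlarges it on some subnetwork. One consequence is a sharp bound on the circulation around a loop, valid for any number of commodities.

- We estimate the link utilization below which the net rates have no structure, in the sense that every pattern is attainable. On $n$ fully connected nodes it has order $\sqrt{k/n}$ for $k\le n/\log^2n$, and it tends to $1/4$ for $k>n$.

Earlier work controls loops by changing the algorithm, through a threshold on the queue differences [3] or a restriction to an acyclic graph [4]. Our results concern the unmodified algorithm. Without sources or destinations, and with negative queues allowed, its single-commodity dynamics is the diffusion game. Long and Narayanan [5] proved that this game eventually has period at most two, with every transfer undone in the next slot. Our construction shows that steady through-traffic changes this behavior completely.

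Averages of linear orders are the majority margins of voting theory. McGarvey [6] showed that every tournament is a majority relation. Alon [7] showed that the margin which can always be achieved on $n$ candidates is $\Theta(n^{-1/2})$. Our Theorem 2 extends that estimate to the partial orders created by competing commodities.

Section II gives the model. Section III derives the constraints, and Section IV shows that there are no others. Section V estimates the size of the region, and Section VI concludes.

## II. System Model and Objective

We use the model of [1]. A network is a simple graph whose bidirectional links $(i,j)$ have positive integer capacities $c_{ij}$. Commodity $l\in\{1,\dots,k\}$ has destination $d_l$. Node $i$ keeps a nonnegative integer queue $P_i^l[t]$, with $P_{d_l}^l\equiv0$.

### A. Background

The discrete time back-pressure (DTBP) policy has three components.

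- **Scheduling and routing.** Link $(i,j)$ picks a commodity maximizing $|P_i^l[t]-P_j^l[t]|$, uniformly among ties. If the maximum is positive, the link serves $c_{ij}$ packets of that commodity from the longer queue to the shorter. We write $R_{ij}^l[t]$ for the service from $i$ to $j$.

- **Queue evolution.** With exogenous arrivals $X_i^l[t]$, and for $i\ne d_l$,
$$P_i^l[t+1]=\Big(P_i^l[t]-\sum_jR_{ij}^l[t]\Big)^++X_i^l[t]+\sum_jR_{ji}^l[t].\tag{1}$$
Thus a queue that runs short makes up its service with dummy packets.

- **Rate control.** A source $s$ has a differentiable, strictly concave, increasing utility $U$. Given the past, its arrivals have mean $\min\{U'^{-1}(P_s^l[t]/K),X_{\max}\}$. We only use the fact that this mean equals $X_{\max}$ when $P_s^l[t]\le KU'(X_{\max})$.

Arrivals have *bounded jitter* if they differ from their conditional mean by at most a fixed constant $J$. Randomized rounding of the mean is an example.

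### B. Objective

Fix a subnetwork $H=(V,E)$ with $n$ nodes, at least one link, and given capacities. The normalized net rates of commodity 1 on $H$ are
$$f_{ij}[t]=\frac1{t\,c_{ij}}\sum_{\tau=0}^{t-1}\mathbb E\big(R_{ij}^1[\tau]-R_{ji}^1[\tau]\big).$$
Since $f_{ji}=-f_{ij}$, we regard $f[t]$ as a vector in $\mathbb R^E$.

**Definition 1** (Net rate region). A vector $f$ is *attainable with $k$ commodities* if, for every $\epsilon>0$, there is an instance of DTBP with $k$ commodities, on a network containing $H$ and started empty, for which
$$\limsup_{t\to\infty}\|f[t]-f\|_\infty\le\epsilon.\tag{2}$$
The attainable vectors form the *net rate region* of $H$. $\diamond$

Our objective is to determine this region. Flow conservation is not imposed on $f$, since traffic may enter and leave $H$.

## III. Order Structure of the Net Rates

### A. The constraint from a single slot

Call a configuration $p\in\mathbb R^{V\times k}$ *generic* if, for all $i\ne j$, the $k$ numbers $|p_i^l-p_j^l|$ are distinct and nonzero. Write $i\succ_pj$ if $p_i^1-p_j^1$ is positive and exceeds $|p_i^l-p_j^l|$ for every $l\ge2$. For generic $p$, this is exactly the condition under which a link sends commodity 1 from $i$ to $j$. By the triangle inequality, $\succ_p$ is transitive. It is therefore a strict partial order.

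For a partial order $\succ$ on $V$, define $\chi(\succ)\in\mathbb R^E$ by setting $\chi_{ij}=1$ if $i\succ j$, $\chi_{ij}=-1$ if $j\succ i$, and $\chi_{ij}=0$ otherwise. Put
$$\mathcal P_k(H)=\operatorname{conv}\{\chi(\succ_p):p\in\mathbb R^{V\times k}\text{ generic}\}.$$

**Proposition 1.** *In every network containing $H$, for any arrivals and initial state, $f[t]\in\mathcal P_k(H)$ for all $t\ge1$.*

*Proof.* Condition on the queues $p$ in one slot. Add independent uniform noise on $[-1/8,1/8]$ to their entries, obtaining an almost surely generic $\tilde p$.

Consider a link whose maximum difference under $p$ is positive. Since $p$ is integral, the winning commodity under $\tilde p$ is one of the original maximizers, with its original direction. By symmetry it is uniform among them. If the maximum difference is zero, the link idles under $p$, and its entry of $\chi(\succ_{\tilde p})$ has mean zero.

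Hence the expected normalized net service in the slot is $\mathbb E\chi(\succ_{\tilde p})\in\mathcal P_k(H)$. Averaging over states and slots proves the claim. ∎

### B. Dependence on the number of commodities

A partial order has *dimension* at most $D$ if it is an intersection of $D$ linear orders [8]. Let $\mathcal O_D(H)$ be the convex hull of the vectors $\chi(\succ)$ of such orders. Thus $\mathcal O_1(H)$ is the linear ordering polytope [9], centered and projected onto $E$. Every partial order on $n$ points has dimension at most $n$.

**Proposition 2.**

1. $\mathcal P_1(H)=\mathcal P_2(H)=\mathcal O_1(H)$.
2. *For $k\ge2$, we have $\mathcal O_{k-1}(H)\subseteq\mathcal P_k(H)\subseteq\mathcal O_{2k-2}(H)$. In particular, for $k>n$, the polytope $\mathcal P_k(H)$ is spanned by all partial orders on $V$.*
3. *$\mathcal P_k(H)\subseteq\mathcal P_{k+1}(H)$. For every $k\ge2$, the inclusion is strict when $H$ is the complete bipartite graph $\mathsf K_{2k,2k}$.*

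*Proof.* See Appendix A. ∎

## IV. Realizing Prescribed Net Rates

We now surround $H$ by a network that steers its queues through prescribed orders. The sources supply constant traffic on their links. Pairs of nodes turn this traffic into slow oscillations, and each node of $H$ follows a weighted sum of these oscillations through a single additional link.

### A. Network construction

Fix $\epsilon>0$ and $f=\sum_{r=0}^m\mu_r\chi(\succ_{p(r)})\in\mathcal P_k(H)$, where the $\mu_r$ are positive and sum to one. We may take each $p(r)$ generic with positive integer entries. Let $\gamma$ be one more than the largest total link capacity at a node of $H$.

For $\sigma\in\{0,1\}^m$, put
$$h(\sigma)=p(0)+\sum_{r=1}^m\sigma_r\,p(r).$$
Let $r(\sigma)$ be the largest $r$ with $\sigma_r=1$, or $0$ if there is none. Multiplying $p(0),p(1),\dots$ in turn by large integers, we arrange the following property.

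**(S)** Every configuration within $5k\gamma$ of $h(\sigma)$ in each entry is generic and induces the order $\succ_{p(r(\sigma))}$.

Put $W=\gamma+\sum_{r,i,l}p_i^l(r)$. For $1\le r\le m$, take distinct large primes $T_r$ and set
$$S_r=\big\lfloor T_r\mu_r/(\mu_0+\dots+\mu_r)\big\rfloor,$$
so that $1\le S_r<T_r$. Finally, let $B$ be a large integer and $B_l=(k+1-l)B$. We add the following to $H$.

- **Drivers.** Each $i\in V$ is joined to a new node $i'$ by a link of capacity $\gamma$.

- **Oscillators.** For each $r\ge1$ and each commodity $l$, there are two new nodes $u,z$. Writing $T=T_r$ and $S=S_r$, set
$$g=4TW,\qquad C=(T+1)g,\qquad \Theta=C+(T-\tfrac52)g=2C-\tfrac72g.$$
The link $(u,z)$ has capacity $C$. Node $u$ is also joined to each driver $i'$ with capacity $p_i^l(r)$.

We call these new nodes *auxiliary* and these new links *inner*.

- **Terminals.** Commodity $l$ has a new source $s_l$ and a new destination $d_l$. For each auxiliary node $v$, there is a route $s_l\to v\to d_l$ whose links have capacities $B_l+\alpha_v^l$ and $B_l+\beta_v^l$. For each $j>l$, there is a route $s_l\to d_j\to d_l$ with both capacities $B_l$. These are the *terminal links of commodity $l$*.

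For a driver, $\alpha_{i'}^l=p_i^l(0)$. For oscillator $(r,l)$,
$$\alpha_u^l=-C-(T-S-\tfrac32)g,\qquad \beta_u^l=\alpha_u^l+C-g,\qquad \alpha_z^l=\alpha_u^l+\Theta.$$
All other $\alpha_v^l$ are zero. Every other $\beta_v^l$ equals $\alpha_v^l+1$ plus the total capacity of the inner links at $v$. We call the corresponding queues *flushed*.

### B. Behavior of the network

Put $Q_v^l=P_v^l-B_l$ for auxiliary $v$. We first study the *nominal system*, in which each terminal link is forced to serve its own commodity along its route, while all other links follow DTBP. In this system, (1) becomes
$$Q_v^l[t+1]=\big(Q_v^l[t]-\beta_v^l-\mathrm{out}_v^l[t]\big)^++\alpha_v^l+\mathrm{in}_v^l[t],\tag{3}$$
where "in" and "out" count service on inner links only.

**Lemma 1.** *Start the nominal system with $Q=\alpha$. Then $Q$ stays bounded by a constant independent of $B$. Moreover,*
$$\|Q_{i'}[t+1]-h_i(\sigma[t])\|_\infty\le\gamma\qquad(i\in V),\tag{4}$$
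*where $\sigma_r[t]\in\{0,1\}$ has period $T_r$, with $S_r$ consecutive ones in each period.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let the $T_r$ be large enough and let $B\ge2\gamma$. Suppose that (4) holds for $\ell$ consecutive slots, with sequences $\sigma_r$ as in Lemma 1 but with arbitrary phases. Then the sum of the normalized net services of commodity 1 on $H$ over these slots is within $\epsilon\ell/2+c$ of $\ell f$ in each entry. The constant $c$ depends only on the network and on a bound for the initial queues of $H$.*

*Proof.* See Appendix C. ∎

It remains to show that DTBP follows the nominal system without being forced. In the next three statements, the utilities are arbitrary, $X_{\max}$ is sufficiently large, and $K$ is then sufficiently large.

**Proposition 3.** *For large $B$ and arrivals of bounded jitter, DTBP on this network, started empty, satisfies (2).*

*Proof.* See Appendix D. ∎

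**Proposition 4.** *For $k=1$, the same network satisfies (2) from every initial state, for any arrivals whose conditional variance has a bound independent of $K$. This includes Poisson arrivals.*

*Proof.* See Appendix E. ∎

The flushed queues use the positive part in (1). The next result shows that the polytope is not an artifact of dummy packets.

**Proposition 5.** *Let $f\in\mathcal P_k(H)$ be rational. After the capacities of $H$ are multiplied by a common integer, there are a network containing $H$ and an initial state with the following property. For arrivals of bounded jitter, no queue ever runs short, and $f[t]\to f$.*

*Proof.* See Appendix F. ∎

### C. The net rate region

Propositions 1 and 3 together answer our question.

**Theorem 1.** *For every subnetwork $H$ and every $k\ge1$, the net rate region of $H$ with $k$ commodities is $\mathcal P_k(H)$. In particular, it does not depend on the capacities of $H$.*

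**Example.** Let $H$ be a loop of $L\ge3$ links. A partial order cannot direct all $L$ links forward. If it directs $L-1$ of them forward, transitivity directs the last one backward. Hence, for every $k$,
$$f_{12}+f_{23}+\dots+f_{L1}\le L-2.$$
Averaging the $L$ rotations of the order $1\succ2\succ\dots\succ L$ gives $1-2/L$ on every link. So $1-2/L$ is the largest attainable uniform circulation, and a single flow suffices to approach it.

*Remark.* Assumption 2 of [1] states that mean queue lengths decrease strictly along positive net rates, which excludes any circulation. By the example, it does not hold for all networks. This does not affect the tandem results proved in [1].

## V. Size of the Net Rate Region

Let $\lambda_k(H)$ be the largest $\lambda$ such that $[-\lambda,\lambda]^E\subseteq\mathcal P_k(H)$. By Theorem 1, every pattern that uses at most a fraction $\lambda_k(H)$ of each link is attainable. Let $\mathsf K_n$ denote the complete graph.

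**Theorem 2.**

1. *If $H$ has maximum degree $\Delta$, then for every $k$,*
$$\lambda_k(H)\ge\frac1{12}\sqrt{\frac{k}{k+\Delta}}.$$
2. *For $1\le k\le n/\log^2n$, we have $\lambda_k(\mathsf K_n)=\Theta(\sqrt{k/n})$, with absolute constants.*
3. *For $k>n$, we have $\lambda_k(H)\ge1/4$. Conversely, $\lambda_k(\mathsf K_n)\le1/4+o(1)$ as $n\to\infty$, uniformly in $k$.*

*Proof.* See Appendix G. ∎

*Remark.* For $k\le2$ the polytope is $\mathcal O_1$, and the order $n^{-1/2}$ is due to Alon [7]. The use of duality and Khintchine's inequality in part 1 follows his approach.

## VI. Conclusion

The only structure that back-pressure guarantees for the net rates of a commodity on a subnetwork is the structure already present in single slots. That structure is a partial order whose dimension is governed by the number of commodities.

The networks constructed here have large and unequal capacities. They determine what can be guaranteed without knowledge of the surrounding network, and they do not describe typical behavior on a uniform grid. We have also not determined the order of $\lambda_k(\mathsf K_n)$ throughout the remaining range $n/\log^2n<k=o(n)$.

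## Appendix

### A. Proof of Proposition 2

**Part 2.** For generic $p$ and $k\ge2$, the functions $p^1\pm p^l$ with $l\ge2$ are injective on $V$. The order $\succ_p$ is the intersection of the $2k-2$ linear orders they define. (Taking sums and differences is a classical device in two-commodity flow theory.)

Conversely, let $\succ$ be the intersection of the linear orders given by injective functions $q^2,\dots,q^k$. Set $p^1=\sum_lq^l$ and $p^l=p^1-q^l$. Then $p^1-p^l=q^l$, and $p^1+p^l$ is a positive combination of $q^2,\dots,q^k$. Hence $\succ_p$ equals $\succ$. Related pairs satisfy strict inequalities, and every other ordered pair of distinct nodes has $q_i^l<q_j^l$ for some $l$. So a small perturbation makes $p$ generic without changing the order.

**Part 1.** By definition $\mathcal P_1=\mathcal O_1$. The vector $\chi$ of an intersection of two linear orders is the average of their two vectors. Thus $\mathcal O_2=\mathcal O_1$, and part 2 gives $\mathcal P_2=\mathcal O_1$.

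**Two-layer orders.** Split $V$ into a top and a bottom layer, and choose $y_i\in\{0,\pm2\}^{k-1}$, where $k\ge2$. Put $p_i=(3,y_i)$ on top and $p_i=(0,y_i)$ on the bottom. Make $p$ generic by perturbing the $y_i$ slightly and the first coordinate much less. Nodes in the same layer are then incomparable. For $a$ on top and $b$ on the bottom,
$$a\succ_pb\iff\|y_a-y_b\|_\infty\le2.\tag{5}$$

**Part 3.** Appending a sufficiently small generic coordinate gives the inclusion. For strictness, label the two sides of $\mathsf K_{2k,2k}$ by $a_r$ and $b_r$. Use (5) with $k+1$ commodities. Let $y_{a_r}$ run through $\pm2e_1,\dots,\pm2e_k$, and let $y_{b_r}=-y_{a_r}$. This produces the standard example of [8], whose vector $f$ has $f_{a_rb_s}=1$ for $r\ne s$ and $f_{a_rb_r}=0$.

Suppose that $f\in\mathcal O_{2k-2}$. Every order in the mixture has $a_r\succ b_s$ for $r\ne s$. A linear extension of such an order places $b_r$ above $a_r$ for at most one $r$, since two such indices would give $b_r>a_r>b_s>a_s>b_r$.

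In an intersection of $2k-2$ extensions, at least two indices therefore have $a_r\succ b_r$, and at most one has $b_r\succ a_r$. So every order in the mixture has $\sum_r\chi_{a_rb_r}\ge1$. This contradicts $\sum_rf_{a_rb_r}=0$. ∎

### B. Proof of Lemma 1

A flushed queue with $Q_v^l\le\beta_v^l$ satisfies
$$Q_v^l[t+1]=\alpha_v^l+\mathrm{in}_v^l[t]<\beta_v^l.\tag{6}$$
So (6) holds at all times. In particular, every driver has $0\le Q_{i'}^l\le W$.

For oscillator $(r,l)$, put $Y=Q_u^l-\alpha_u^l$ and $Z=Q_z^l-\alpha_u^l$. As long as the other commodities have $Q=0$ at $u$ and $z$, equations (3) and (6) give the next values
$$\begin{aligned}
Y'&=\big(Y-C+g-C\,\mathbf 1_{\{Y>Z\}}-a\big)^++C\,\mathbf 1_{\{Y<Z\}}+b,\\
Z'&=\Theta+C\,\mathbf 1_{\{Y>Z\}}.
\end{aligned}\tag{7}$$
Here $a,b\ge0$ are the amounts sent to and received from drivers, and $a+b\le W$. Define the following phases.

- *Phase $0$:* $0\le Y\le W$ and $Z\ge\Theta$.
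- *Phase $\phi$, for $1\le\phi<T$:* $|Y-C-(\phi-1)g|\le\phi W$ and $Z=\Theta$.

Note that $\phi W<g/4$. The initial state is in phase $0$.

Any state with $Y\le C-g$ and $Z\ge\Theta$ has $Y<Z$, so $Y'=C+b$ and $Z'=\Theta$. It is therefore followed by phase $1$. This applies in particular to phase $0$. In phase $1\le\phi\le T-2$, we have $Y<\Theta$ and $Y'=Y+g-a+b$, which gives phase $\phi+1$. In phase $T-1$, we have $Y>\Theta$ and $Y-2C+g<0$. Hence $Y'=b$, which gives phase $0$.

In phase $\phi\ge1$, the value $Q_u^l$ differs from $(\phi-T+S+\frac12)g$ by less than $g/4$. In phase $0$, it is at most $W-C+g/2$. Thus $Q_u^l>2W$ in the last $S$ phases, and $Q_u^l<-2W$ in the others.

It follows that commodity $l$ wins on every inner link at $u$. The other commodities therefore keep $Q=0$ at $u$ and $z$, which closes the induction.

Let $\sigma_r[t]$ indicate the last $S_r$ phases. It is the same for all $l$, because these oscillators start together. Driver $i'$ receives $\sigma_r[t]p_i^l(r)$ from oscillator $(r,l)$, and at most $\gamma$ from $i$. So (6) gives (4). None of these bounds involves $B$. ∎

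### C. Proof of Lemma 2

Fix $i\in V$ and put $\delta=P_i[t]-(B_1,\dots,B_k)-h_i(\sigma[t-1])$. By (4), $P_i-P_{i'}$ differs from $\delta$ by at most $\gamma$ in each entry. We first consider one step with the target $h_i$ held fixed.

Suppose that $\|\delta\|_1\ge3k\gamma$. The commodity $l$ served on $(i,i')$ then has a queue difference of absolute value at least $2\gamma$. So $\delta^l$ has the same sign as this difference, and $|\delta^l|\ge\gamma$. If $\delta^l>0$, the queue holds at least $B\ge2\gamma$ packets and does not run short. In either case, this link reduces $\|\delta\|_1$ by $\gamma$. The links of $H$ change $\delta$ by at most $\gamma-1$ in the same norm. Hence $\|\delta\|_1$ falls by at least one.

If $\|\delta\|_1<3k\gamma$, its next value is at most $5k\gamma$.

Therefore $\Psi=(\|\delta\|_1-5k\gamma)^+$ does not increase under a fixed target, and it falls by at least one whenever it is positive. A change of $\sigma$ adds at most $W$ to $\Psi$, and $\sigma_r$ changes twice per period. So the number of slots in which some node has $\Psi>0$ is at most
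$$2nW\ell\sum_rT_r^{-1}+O(1).$$
In all other slots, except possibly the first, (S) shows that the normalized net service is $\chi(\succ_{p(r)})$ with $r=r(\sigma[t-1])$.

By the Chinese remainder theorem, over any $\prod_rT_r$ consecutive slots the $\sigma_r$ are distributed as independent Bernoulli variables with means $S_r/T_r$, whatever their phases. As the $T_r$ grow, these means tend to $\theta_r=\mu_r/(\mu_0+\dots+\mu_r)$. With $\theta_0=1$, the frequency of $r(\sigma)=r$ tends to
$$\theta_r\prod_{j>r}(1-\theta_j)=\mu_r.$$
Since $W$ was fixed before the $T_r$, both errors can be made as small as required. ∎

### D. Proof of Proposition 3

Let $A$ bound $\gamma$, all $|\alpha_v^l|$ and $|\beta_v^l|$, and all $|Q_v^l|$ in Lemma 1. Take $B>2A$, so that all capacities are positive. Let $C_s$ bound the total capacity at each source. Require
$$X_{\max}\ge3B_1+J,\qquad KU'(X_{\max})\ge3B_1+C_s$$
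at every source. If $P_{s_l}^l\le3B_1+C_s$, at least $3B_1$ packets arrive. Otherwise, at least $3B_1$ packets remain after service. So $P_{s_l}^l[t]\ge3B_1$ for all $t\ge1$.

In slot $0$ every link idles, and in slot $1$ only the links at sources are active. At $t=2$ we therefore have $Q=\alpha$. Each source holds only its own commodity, and
$$P_{d_l}=(B_1,\dots,B_{l-1},0,\dots,0).$$
The nominal system preserves these two properties. In any state with these properties and with $|Q|\le A$, DTBP makes the nominal choice on each terminal link:

- On a link at $s_l$, the difference in commodity $l$ is at least $2B_1-A$. The other differences are at most $B_1+A$.
- On $(v,d_l)$ with $v$ auxiliary, the difference in commodity $l$ is at least $B_l-A$. It is at most $A$ for earlier commodities, and at most $B_l-B+A$ for later ones.
- On $(d_j,d_l)$ with $j>l$, the nonzero differences are $B_l>\dots>B_{j-1}$.

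In each case commodity $l$ wins strictly, in the intended direction. By induction, DTBP coincides with the nominal system from $t=2$. Lemmas 1 and 2 give (2). ∎

### E. Proof of Proposition 4

We omit the commodity index.

**An absorbing set.** The following bounds hold whatever the source does. At a flushed node, the link to the destination has capacity $I+1$, where $I$ is the total capacity of its other links. So $P'\le\max(P-1,I)$, and eventually $P\le I$ forever. In particular, $Z\le\Theta+C$ from then on.

The first equation of (7) always holds with $\le$ in place of equality. Thus $Y$ decreases while $Y>\Theta+C$, and otherwise $Y'\le\Theta+C+g+W$. Eventually, and then forever,
$$Y\le3C-\tfrac52g+W.\tag{8}$$

Finally, a queue of $H$ decreases whenever it exceeds the bound for its driver, and it never grows by more than $2\gamma$ in a slot. So after a finite deterministic time, all queues other than the source stay below a constant $L_0$ that is independent of $K$.

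**Recovery.** After this time, call a slot *good* if $P_s\ge L_0$. In good slots, (3), (6) and (7) hold exactly. An empty queue leaves its link to the destination idle, but this does not affect the formulas.

After the first slot of a run of good slots, $Y\ge0$ and $Z\in\{\Theta,\Theta+C\}$. While $Y<Z$, the value $Y$ grows by at least $g-W$ per slot. So, if the run continues, one of three cases occurs within a bounded time.

- If $Y>Z$, then (8) gives $Y'\le C-\frac32g+2W\le C-g$.
- If $Y=Z=\Theta$, then $Y'\le C-\frac52g+W\le C-g$.
- If $Y=Z=\Theta+C$, then $Y'\ge\Theta+g-W>Z'$, and the first case applies in the next slot.

By Appendix B, the oscillator then enters phase $1$ and cycles for the rest of the run. By Lemma 2, the total normalized net service in a good run of length $\ell$ is within $\epsilon\ell/2+c'$ of $\ell f$, where $c'$ is independent of $K$. The number of runs is at most one more than the number of slots that are not good. It thus suffices to show that the mean frequency of such slots tends to zero as $K$ grows.

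**The source.** Let $v$ bound the conditional variance of the arrivals, and take $X_{\max}\ge C_s+1$. Put $M=KU'(X_{\max})$ and $G=(M-P_s)^+$.

If $P_s\le M$, then $G'\le(G+C_s-X)^+$, where $X$ has conditional mean $X_{\max}$. If $P_s>M$, then $G=0$ and $G'\le C_s$. In both cases,
$$\mathbb E(G'^2\mid\text{past})\le G^2-2G+v+X_{\max}^2.$$
Summing over time and applying Markov's inequality, the long-run mean frequency of $P_s<L_0$ is at most $(v+X_{\max}^2)/(2(M-L_0))$. This is $O(1/K)$. ∎

### F. Proof of Proposition 5

Write $f=\frac1T\sum_{\tau\in\mathbb Z_T}\chi(\succ_{p[\tau]})$, with $T\ge2$ and generic integer configurations $p[\tau]$. Let $N_i^l[\tau]$ be the net inflow of commodity $l$ into $i$ over the links of $H$ under $p[\tau]$. We allow rational capacities and queues until the last step.

For each pair $(l,\tau)$, add nodes $u,z$ joined by a link of capacity $C$. Join $u$ to each $i\in V$ with capacity
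$$a_i^l[\tau]=a_0+\tfrac12\big(p_i^l[\tau+1]-p_i^l[\tau]-N_i^l[\tau]\big),$$
where $a_0$ is an integer large enough to make these numbers positive.

Consider the following periodic schedule. The links of $H$ act as under $p[t]$. The links just added at $u$ carry commodity $l$ away from $u$ when $t\equiv\tau$, and toward $u$ otherwise. For every node $v$ introduced so far and every $l$, add a route $s_l\to v\to d_l$ that always carries commodity $l$. Choose its two positive capacities so that the net change of $P_v^l$ over a period is zero.

Under this schedule, the increment of $P_i^l$ in slot $\tau$ is $N_i^l[\tau]+2a_i^l[\tau]$ plus a term independent of $\tau$. The increments sum to zero, so each equals $p_i^l[\tau+1]-p_i^l[\tau]$. We can therefore initialize the queues so that $P_i^l[t]=B+p_i^l[t]$ for all $t$.

In slots $t\not\equiv\tau$, the queue $P_u^l$ rises by $g_u=2(C+\sum_ia_i^l[\tau])/T$, and $P_z^l$ falls by $2C/T$. Initialize them so that $P_u^l=B+g_u/2$ and $P_z^l=B-C/T$ when $t\equiv\tau$. At all other times, $P_u^l\le B-g_u/2$ and $P_z^l\ge B+C/T$. Set the other queues of $u$ and $z$ to $B$. If $C/T>3\max|p_i^l[\tau]|$, then DTBP strictly prefers the stated schedule on every link not incident to a terminal.

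Give $d_l$ exactly $B$ packets of each other commodity, and give $s_l$ only $3B$ packets of its own. The capacities do not depend on $B$. For large $B$, no queue runs short, and the terminal links also follow the schedule. The source queues stay at least $3B$ by the argument of Appendix D. Multiplying all capacities and queues by a common denominator, before choosing $X_{\max}$ and $K$, completes the proof. ∎

### G. Proof of Theorem 2

For antisymmetric weights $w$ supported on $E$, call $w(\succ)=\sum_{i\succ j}w_{ij}$ the *gain* of the order $\succ$. Let $\|w\|_1$ count each link once. Comparing the support functions of the cube and the polytope gives
$$\lambda_k(H)=\min_{w\ne0}\ \max_{p\text{ generic}}\ \frac{w(\succ_p)}{\|w\|_1}.\tag{9}$$

**Part 1.** Let $k\ge2$, $\nu=k-1$ and $\pi=1/(2\nu)$. Independently make each node a *chooser* with probability $1/2$, or put it in one of the groups $\Gamma_1,\dots,\Gamma_\nu$ with probability $\pi$ each.

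Let each chooser $a$ select some groups. In (5), take $y_b=-2e_j$ for $b\in\Gamma_j$, and let $y_a$ be the sum of $2e_j$ over the groups that $a$ did not select. Put the choosers in one layer and the groups in the other. Then $a$ is comparable exactly to the members of its selected groups.

Put $F_{aj}=\sum_{b\in\Gamma_j}w_{ab}$. With the choosers on top, we can obtain the gain $\sum_{a,j}F_{aj}^+$. With the choosers on the bottom, we can obtain $\sum_{a,j}(-F_{aj})^+$. So the best gain is at least $\frac12\sum_{a,j}|F_{aj}|$, summed over choosers $a$.

The difference between $F_{aj}$ and an independent copy has the law of $\sum_b\varepsilon_b\zeta_bw_{ab}$, summed over the neighbors of $a$. Here the $\varepsilon_b$ are random signs, the $\zeta_b$ are Bernoulli with mean $\pi'=2\pi(1-\pi)\ge\pi$, and all are independent. Khintchine's inequality [10] states that $\mathbb E|\sum_b\varepsilon_bx_b|\ge\|x\|_2/\sqrt2$. Together with the Cauchy–Schwarz and Jensen inequalities, it gives
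$$\mathbb E|F_{aj}|\ge\frac1{2\sqrt2}\,\mathbb E\frac{\sum_b\zeta_b|w_{ab}|}{\sqrt{\sum_b\zeta_b}}\ge\frac{\pi'\sum_b|w_{ab}|}{2\sqrt2\sqrt{1+\pi'\Delta}}\ge\frac{\pi\sum_b|w_{ab}|}{2\sqrt2\sqrt{1+\pi\Delta}},$$
where $0/0=0$.

Whether $a$ is a chooser is independent of $F_{aj}$. Summing over $a$ and $j$ and using (9), we obtain
$$\lambda_k(H)\ge\frac1{8\sqrt{2+\Delta/(k-1)}}.$$
Part 1 follows from $k-1\ge k/2$ and $8\sqrt2<12$. The case $k=1$ follows from $\lambda_1=\lambda_2$.

**Part 2.** The lower bound is part 1. For the upper bound, we may assume that $n$ is large. Put $D=2k\le n$. By Proposition 2, it suffices to bound the gain of orders of dimension at most $D$.

Represent such an order, together with the diagonal, as $\mathcal R=\{(i,j):q_i\ge q_j\}$. Here the $q_i\in\mathbb R^D$ are distinct in every coordinate and are compared coordinatewise. We approximate $\mathcal R$ by two applications of the closure method of learning theory [11].

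Let $D\le m\le n$, and let $I,I'$ be independent uniform $m$-subsets of $V$. Using coordinatewise extrema, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, define
$$\hat q_j=\min\{q_i:i\in I,\ q_i\ge q_j\},\qquad \check q_i=\max\{\hat q_j:j\in I',\ \hat q_j\le q_i\}.$$
Put $\mathcal R_m=\{(i,j):\check q_i\ge\hat q_j\}$. Then $\mathcal R_m\subseteq\mathcal R$ and $\mathcal R_n=\mathcal R$.

Fix $j$, and suppose that $q_i\ge q_j$ but $q_i\not\ge\hat q_j$. Then $i\notin I$, and $i$ uniquely minimizes some coordinate among the members of $I\cup\{i\}$ that dominate $q_j$. In any set of $m+1$ nodes, at most $D$ have this property. So the expected number of such $i$ is at most $nD/(m+1)$. The same argument applies to the second step, with $I$ fixed. Hence some choice of $I,I'$ gives
$$|\mathcal R\setminus\mathcal R_m|\le2n^2D/m.$$
Fix such a choice for each $\mathcal R$ and $m$.

After identifying $I$ with $\{1,\dots,m\}$, the set $\mathcal R_m$ is determined by the following data:

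- the $D$ coordinate orders on $I$;
- for each $j$, at most $D$ members of $I$ that determine $\hat q_j$;
- the set $I'$;
- for each $i$, at most $D$ members of $I'$ that determine $\check q_i$.

The logarithm of the number of possible sets $\mathcal R_m$ is therefore at most
$$Dm\log n+n+2nD\log(em/D).$$

Now let $w_{ij}$, for $i<j$, be independent random signs, and put $w_{ii}=0$. Extend the gain additively to sets of ordered pairs. Set $m_r=\min(2^rD,n)$ for $0\le r\le\rho=\lceil\log_2(n/D)\rceil$. Write $w(\mathcal R)$ as the sum of the increments $w(\mathcal R_{m_r})-w(\mathcal R_{m_{r-1}})$, starting from the empty set.

The $r$th increment is a weighted sum of independent signs with variance $O(n^22^{-r})$. The expected maximum of $N$ such sums with variance at most $v$ is at most $\sqrt{2v\log N}$. Therefore
$$\begin{aligned}
\mathbb E\max_{\mathcal R}w(\mathcal R)&=O\Big(\sum_{r=0}^{\rho}n2^{-r/2}\sqrt{2^rD^2\log n+(r+1)nD}\Big)\\
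&=O\big(nD(\rho+1)\sqrt{\log n}+n^{3/2}\sqrt D\big).
\end{aligned}$$
Since $\rho+1=O((n/D)^{1/4})$ and $n/D\ge\frac12\log^2n$, the first term is at most a constant multiple of the second. Some $w$ thus has maximum gain $O(n^{3/2}\sqrt k)$, while $\|w\|_1=\binom n2$. Now apply (9).

**Part 3, lower bound.** Put each node on top or on the bottom with probability $1/2$. Since $k-1\ge n$, every bottom node can form its own group in the construction of part 1. Let each top node $a$ select the bottom nodes $b$ with $w_{ab}>0$. The expected gain is $\|w\|_1/4$.

**Part 3, upper bound.** By Hoeffding's inequality and a union bound over at most $3^n$ pairs of sets, there are antisymmetric signs $w$ such that
$$\Big|\sum_{i\in V_1,\,j\in V_2}w_{ij}\Big|\le n^{3/2}\quad\text{for all disjoint }V_1,V_2\subseteq V.\tag{10}$$
Fix a small $\eta>0$ and any partial order on $V$. Cut a linear extension into $\lceil1/\eta\rceil$ consecutive intervals of nearly equal size.

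Apply Szemerédi's regularity lemma [12] to the comparability graph. For large $n$, it gives an exceptional set of at most $\eta n$ nodes and $M\le M(\eta)$ classes of equal size, each inside an interval. All but $\eta M^2$ pairs of classes are $\eta$-regular. This means that subsets containing at least an $\eta$ fraction of each class have density within $\eta$ of the density of the pair.

Discard the node pairs that meet the exceptional set, lie in one interval, or lie in an irregular pair of classes. There are $O(\eta n^2)$ of them. In each remaining pair of classes, all relations point from the higher interval to the lower. If the pair has density $d$, then (10) bounds its contribution to the gain by
$$\min(d,1-d)(n/M)^2+n^{3/2}.$$
Call such a pair *mixed* if $3\eta\le d\le1-3\eta$.

We claim that the mixed pairs form a triangle-free graph. Suppose that $V_1,V_2,V_3$, listed from highest to lowest, form a triangle. By regularity, all but an $\eta$ fraction of the nodes $x\in V_1$ lie above at least $2\eta|V_2|$ nodes of $V_2$. For each such $x$, regularity again shows that all but an $\eta$ fraction of $V_3$ lies below one of those nodes. By transitivity, $(V_1,V_3)$ has density at least $(1-\eta)^2>1-3\eta$. So it is not mixed, which proves the claim.

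By Mantel's theorem, there are at most $M^2/4$ mixed pairs. The total gain is therefore at most
$$\frac{n^2}{8}+O(\eta n^2)+M(\eta)^2n^{3/2}.$$
This bound holds for every partial order, and hence for every $k$. Dividing by $\binom n2$, and letting $n\to\infty$ and then $\eta\to0$, completes the proof. ∎
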